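# The Optimal Robust Upper Bound for Average Strike Asian Options up to a Sharp Monitoring Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret learning gives upper bounds on option prices that assume only a budget $q^2$ on the sum of squared log returns. We ask how far these bounds can be improved for the average strike Asian call with $N$ trading and monitoring periods. If $q\le1$ and $Nq^4e^q\le288$, we prove that the optimal bound is exactly $\frac{N}{N+1}S_0\tanh(q/2)$, and we give an explicit optimal hedge. The constant 288 cannot be increased: for small $q$, an oscillating price model makes the option strictly more expensive beyond this threshold. For $q\le1$ and every $N$, the formula has relative error at most $e^{q^2/3}q^4/288$. This error is asymptotically attained as $q\to0$ with $Nq^6\to\infty$.

## Introduction

An average strike Asian call on a stock with prices $S_0,\dots,S_N$ pays $(S_N-\bar S_N)^+$, where $\bar S_N=\frac1{N+1}\sum_{i=0}^NS_i$. A seller who distrusts stochastic models may still accept that the squared log returns will sum to at most $q^2$. Under this assumption, Xue, Du, and Xu (2023) use their $\eta$-momentum strategy to bound the price by

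$$U^{XDX}(q)=S_0\big(e^{q\sqrt{(\ln2)/2}}-1\big).$$

To our knowledge, this is the best published bound for this option under this assumption alone. They leave the optimal robust upper bound as an open question, which we study here for Asian options.

**Pricing and Averaging.** Let $C_N(q)$ be the least capital needed to cover the payoff on every path within the budget. No bound that uses only $S_0$, $N$ and $q$ can be lower. The simplest adversary keeps the stock flat and spends the whole budget in the last period. This costs the seller

$$U_N(q)=\frac N{N+1}\,S_0\tanh\frac q2 .$$

Two effects decide whether an adversary can do better. Prices compound, so splitting the budget into several moves gives a small advantage. But an early move also shifts the strike, which wastes a fraction of at least about $1/N$ of that move. We show that the two effects balance at $1/N\approx q^4/288$.

**Contributions.** First, we prove that $C_N(q)=U_N(q)$ whenever $q\le1$ and $Nq^4e^q\le288$. For $N\le568$, this covers the whole range $q^2\le0.5$ examined numerically by Xue et al. (2023). For $q\le1$ and arbitrary $N$, we prove that $1\le C_N/U_N\le1+e^{q^2/3}q^4/288<1.005$.

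Second, we construct price models showing that the constant 288 is best possible in both statements.

Finally, we show that $U^{XDX}$ always exceeds $C_N$ by a factor of at least $\frac{N+1}N\sqrt{2\ln2}$, and we give a counterexample to the refinement in Corollary 7 of Xue et al. (2023). Under the same conditions on $N$ and $q$, our exact formula also prices at-the-money average price calls.

**Related Literature.** DeMarzo, Kremer, and Mansour (2006) introduced regret-based option bounds. Their later paper (2016) obtains the optimal European bound by dynamic programming. Gofer and Mansour (2011) treat average strike options with an additional cap on returns. Abernethy, Frongillo, and Wibisono (2012) obtain the Black–Scholes price as a minimax limit when jumps vanish. Stebegg (2014) and Cox and Källblad (2017) bound Asian options from given marginal laws, which is a different kind of information.

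Several of our tools are classical. Writing an Asian option as an option on a traded account follows Večeř (2001) and Gofer and Mansour (2011). Our upper bound uses the Burkholder–Bellman method. Stolyarov et al. (2021) apply that method to additive martingales with bounded square function, where one symmetric jump always maximizes the first absolute moment. The square root in our potential echoes the bounds of Lo (1987) and DeMarzo et al. (2016). The new ingredients are the one-step estimate for the hyperbolic potential, its comparison with the effect of averaging, and the matching construction.

## The Hyperbolic Trading Strategy

There is a stock with positive prices $S_n$ and a bond with constant price 1. Both can be traded long or short without friction at dates $0,\dots,N$. Write $\tau_n=\frac12\ln(S_n/S_{n-1})$ and fix $q>0$. A path is *admissible* if $\sum_n\tau_n^2\le q^2/4$. Formally, $C_N(q)$ is the infimum of the initial values of self-financing strategies that end with at least $(S_N-\bar S_N)^+$ on every admissible path.

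Our two reference strategies are the stock itself and the account

$$K_n=\frac1N\Big(\sum_{i=0}^{n-1}S_i+(N-n)S_n\Big).$$

This account starts at $S_0$ and is self-financing, since $K_n-K_{n-1}=\frac{N-n}N(S_n-S_{n-1})$. Define

$$M_n=\frac{S_n+K_n}2,\qquad Y_n=\frac{S_n-K_n}2,\qquad z_n=\frac12\ln\frac{S_n}{K_n},\qquad t_n=z_n-z_{n-1}.$$

Then $Y_0=0$, $Y_n/M_n=\tanh z_n$, and

$$(S_N-\bar S_N)^+=\frac N{N+1}\big(Y_N+|Y_N|\big).\tag{1}$$

The fraction of $K$ held in the stock during period $n$ is $b_n=\frac{N-n}Ne^{2z_{n-1}}\in[0,1)$. Hence

$$e^{-2t_n}=b_n+(1-b_n)e^{-2\tau_n}.\tag{2}$$

Because $b_n<1$, positions in the stock and the bond correspond one-to-one to positions in $M$ and $Y$. If a strategy with wealth $G$ holds $h_n$ units of $Y$ and the rest in $M$, then $f_n=G_n/M_n$ satisfies

$$f_n=f_{n-1}+h_n(\tanh z_n-\tanh z_{n-1}).\tag{3}$$

We first measure how much averaging shortens a move.

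**Lemma 1.** *Let $b\in[0,1)$ and $e^{-2t}=b+(1-b)e^{-2\tau}$. Then*

$$\tau^2-t^2\ge2be^{-|\tau|}t^2 .$$

*Conversely, every $t$ with $be^{2|t|}<1$ arises from a unique $\tau$, and $|\tau|\le|t|/(1-be^{2|t|})$.*

*Proof.* We have $2(\tau-t)=\ln(1-b+be^{2\tau})$, so $t$ lies between $0$ and $\tau$. For $\tau>0$ this logarithm is at least $2b\tau$, by concavity. For $\tau<0$ it is at most $b(e^{2\tau}-1)\le-2b|\tau|e^{-|\tau|}$. Thus $|\tau|-|t|\ge be^{-|\tau|}|t|$, and we multiply by $|\tau|+|t|\ge2|t|$. The converse follows by solving for $\tau$ and integrating $d\tau/dt=1/(1-be^{2t})$. $\square$

The *hyperbolic strategy* has a parameter $\lambda\ge1$ and tracks the scaled remaining budget

$$v_n=\lambda\Big(\frac{q^2}4-\sum_{i\le n}\tau_i^2\Big).$$

It starts with $f_0=\tanh\sqrt{v_0}$ and aims to keep $f_n\ge\tanh\sqrt{z_n^2+v_n}$. In periods $n<N$ it holds $h_n=h(z_{n-1},v_{n-1})$, where

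$$h(z,v)=\frac{z\cosh^2z}{R\cosh^2R},\qquad R=\sqrt{z^2+v},\qquad h(0,0)=0.$$

In the last period, with $z=z_{N-1}$ and $s=\sqrt{v_{N-1}}$, it holds $h_N=\sinh2z/\sinh2s$ if $|z|<s$, and $h_N=\operatorname{sign}z$ otherwise.

The next lemma is the main estimate. The strategy can fall behind its target only when $z$ is very small, and then only slightly.

**Lemma 2.** *Let $z\in\mathbb R$ and $t^2\le v\le0.26$. There is a real number $L$ with*

$$\tanh R+h(z,v)\big(\tanh(z+t)-\tanh z\big)=\tanh\sqrt{(z+t)^2+v-t^2-L}.\tag{4}$$

*If $L>0$, then $0<|z|<v^{3/2}$ and $L\le e^vvt^4/9$.*

*Proof.* If $z=0$ or $t=0$, then $L=0$. By symmetry we may assume $z>0$ and $t\ne0$. Put

$$k=z/R\in(0,1),\qquad D=\tanh z-k\tanh R,\qquad \mu=RD/k,\qquad B=1-k^2+D^2 .$$

Note that $\sqrt{1-k^2}=\sqrt v/R$.

*Step 1: the coefficients.* The function

$$g(w)=\frac{\tanh\sqrt w}{\sqrt w}=\sum_{j\ge1}\frac2{w+(j-\frac12)^2\pi^2}$$

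is decreasing and convex. It satisfies $|g'(w)|\le|g'(0)|=\frac13$ and $w|g'(w)|=\frac12(g(w)-\operatorname{sech}^2\sqrt w)\le\frac12$. Since $\mu=R^2(g(z^2)-g(R^2))\le v(z^2+v)|g'(z^2)|$, we obtain

$$0\le\mu\le vR^2/3,\qquad \mu\le v/2+v^2/3\le0.6v\le0.156.\tag{5}$$

Therefore $0\le D\le0.6\sqrt v\,k\sqrt{1-k^2}$, which gives

$$D\le0.3\sqrt v,\qquad B\le(1-k^2)(1+k^2/2)\le\sqrt{1-k^2}=\sqrt v/R\le1.\tag{6}$$

*Step 2: an exact formula.* Since $D\le(1-k)\tanh z<1-k$, we may define

$$\rho=\operatorname{artanh}\frac{k\sinh t}{\cosh t+D\sinh t}.$$

Equivalently, $k(\coth\rho+\tanh R)=\coth t+\tanh z$. The identity

$$\tanh(a+u)-\tanh a=\frac{\operatorname{sech}^2a}{\coth u+\tanh a}$$

then shows that the left side of (4) equals $\tanh(R+\rho)$. Provided $R+\rho\ge0$, equation (4) therefore holds with

$$L=2R(kt-\rho)-\rho^2 .$$

Differentiating the definition of $\rho$ in $t$ gives

$$\rho=k\int_0^t\frac{du}{Q(u)},\qquad Q(u)=1+D\sinh2u+B\sinh^2u .$$

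*Step 3: $t<0$.* Put $s=-t$ and $r=-\rho>0$. As $s^2\le0.26$, we have $\sinh2s\le2.4s$. By (6), $Q\ge1-2.4Ds>\frac12$ on $[-s,0]$. It follows that

$$r\le2ks\le2Rk\sqrt{1-k^2}\le R,\qquad r-ks\le2.4Dsr .$$

In particular $R+\rho\ge0$, and $L=2R(r-ks)-r^2$. If $r\le ks$, then $L\le0$. Otherwise $L\le r(4.8\mu ks-r)<0$, because $4.8\mu<1$.

*Step 4: $t>0$.* Now $\rho>0$. Let $A$ be the mean of $Q-1$ over $[0,t]$, and let $\omega=e^{v/3}\ge(\sinh t/t)^2$. Using $\sinh u\le(u/t)\sinh t$ on $[0,t]$ and then (6),

$$A\le\omega\big(Dt+Bt^2/3\big)\le\omega v\big(0.3+\tfrac13\big)\le0.18,\qquad \omega(1+A)\le1.3 .$$

Jensen's inequality gives $kt\le(1+A)\rho$. Hence $L\le2RA\rho-\rho^2$ and

$$RA\le\omega\big(\mu kt+\sqrt v\,t^2/3\big)\le1.3\mu\rho+\omega\sqrt v\,t^2/3 .$$

Combining these,

$$L\le\tfrac23\omega\sqrt v\,t^2\rho-(1-2.6\mu)\rho^2.\tag{7}$$

Suppose $L>0$. By (5), $1-2.6\mu\ge0.59$. So (7) and $kt\le(1+A)\rho$ yield

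$$(1-2.6\mu)k<0.87v.\tag{8}$$

This forces $k<0.4$, and hence $R^2=v/(1-k^2)\le1.2v$. The first bound in (5) now gives $2.6\mu\le1.04v^2<0.071$. Using (8) again, $k<0.94v<\frac14$, so $z=k\sqrt v/\sqrt{1-k^2}<v^{3/2}$.

Moreover, $(1-2.6\mu)^{-1}\le1+1.04v^2/0.929\le e^{v/3}$. Maximizing (7) over $\rho$, we conclude that

$$L\le\frac{\omega^2vt^4}{9(1-2.6\mu)}\le\frac{e^vvt^4}9.\qquad\square$$

The shortfall $L$ can be paid for either by averaging or by slightly inflating the budget.

**Theorem 3.** *Let $q\le1$, and suppose that either*

1. *$\lambda=1$ and $Nq^4e^q\le288$, or*
2. *$\lambda=1+e^{q^2/3}q^4/144$.*

*Then the hyperbolic strategy guarantees $G_N\ge|Y_N|$ on every admissible path.*

*Proof.* In both cases $\lambda\le1+0.01q^4$, so $t_n^2\le\tau_n^2\le v_{n-1}\le0.26$. We prove by induction that $f_n\ge\tanh\sqrt{z_n^2+v_n}$ for $n<N$. Equality holds at $n=0$.

Apply Lemma 2 with $(z,v,t)=(z_{n-1},v_{n-1},t_n)$. By (3), the induction step holds as soon as

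$$L\le\lambda\tau_n^2-t_n^2.\tag{9}$$

This is clear if $L\le0$. If $L>0$, then $v\le\lambda q^2/4$ and $t_n^2\le q^2/4$ give

$$L\le\lambda e^{\lambda q^2/4}\frac{q^4}{144}\,t_n^2.\tag{10}$$

In case 1, Lemma 2 also gives $|z_{n-1}|<q^3/8$. Thus $b_n\ge e^{-q^3/4}/N$. By Lemma 1 and the assumption on $N$,

$$\tau_n^2-t_n^2\ \ge\ \frac2Ne^{-q/2-q^3/4}\,t_n^2\ \ge\ e^{q/2-q^3/4}\frac{q^4}{144}\,t_n^2 .$$

Since $q/2-q^3/4\ge q^2/4$, this and (10) prove (9).

In case 2, $\ln\lambda+\lambda q^2/4\le q^2/3$. So (10) gives $L\le(\lambda-1)t_n^2$, which again proves (9).

It remains to treat the last period. Put $z=z_{N-1}$ and $s=\sqrt{v_{N-1}}$. We know that $f_{N-1}\ge\max(|\tanh z|,\tanh s)$ and $z_N\in[z-s,z+s]$.

If $|z|\ge s$, the sign of $z$ cannot reverse, and (3) gives $f_N\ge|\tanh z_N|$. If $|z|<s$, consider the affine function

$$\ell(m)=\tanh s+\frac{\sinh2z}{\sinh2s}(m-\tanh z).$$

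The identity $\tanh a-\tanh a'=\sinh(a-a')/(\cosh a\cosh a')$ shows that $\ell(m)=|m|$ at both points $m=\tanh(z\pm s)$. By convexity, $\ell(m)\ge|m|$ between them. Hence $f_N\ge\ell(\tanh z_N)\ge|\tanh z_N|$. Multiplying by $M_N$ finishes the proof. $\square$

## The Robust Pricing of Average Strike Asian Options

### The Optimal Upper Bound

Lower bounds on $C_N(q)$ come from martingale models.

**Lemma 4.** *If $\tanh z_n$ is a martingale under a probability law on finitely many admissible paths, then*

$$C_N(q)\ge\frac N{N+1}\,S_0\,\mathbb E|\tanh z_N|.$$

*Proof.* By (3), $G_n/M_n$ is a martingale for every self-financing strategy. If the strategy covers the payoff, divide (1) by $M_N$ and take expectations, using $M_0=S_0$ and $\mathbb E\tanh z_N=0$. $\square$

**Theorem 5.** *Let $q\le1$. If $Nq^4e^q\le288$, then*

$$C_N(q)=\frac N{N+1}\,S_0\tanh\frac q2,$$

*and the optimal hedge exists. For every $N$,*

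$$1\le\frac{C_N(q)}{U_N(q)}\le1+\frac{e^{q^2/3}q^4}{288}.$$

*Proof.* Keep the stock flat until date $N-1$, and let $\tau_N=\pm q/2$ with equal probabilities. Since $b_N=0$, we have $z_N=\tau_N$, and Lemma 4 gives $C_N\ge U_N$. This holds for every $q$.

For the upper bounds, add one unit of $Y$, which costs nothing, to the hyperbolic strategy, and scale by $N/(N+1)$. By (1) and Theorem 3, this covers the payoff at cost

$$\frac N{N+1}\,S_0\tanh\frac{\sqrt\lambda\,q}2\ \le\ \sqrt\lambda\,U_N\ \le\ \Big(1+\frac{\lambda-1}2\Big)U_N .$$

The two cases of Theorem 3 give the two claims. $\square$

For larger budgets we record a simpler bound. It is a trading version of Le Cam's inequality between total variation and Hellinger affinity.

**Proposition 6.** *For all $N$ and $q$,*

$$U_N(q)\le C_N(q)\le\frac N{N+1}\,S_0\sqrt{1-e^{-q^2/4}}.$$

*Proof.* The lower bound was shown above. Let $H$ start at $S_0$ and rebalance equally between $S$ and $K$ in every period. Then

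$$H_N=\sqrt{S_NK_N}\prod_n\cosh t_n\le e^{q^2/8}\sqrt{S_NK_N}.$$

Put $\alpha=\sqrt{1-e^{-q^2/4}}$. Since $Y_N^2+S_NK_N=M_N^2$, the Cauchy–Schwarz inequality gives $\alpha|Y_N|+e^{-q^2/8}\sqrt{S_NK_N}\le M_N$. Hence $|Y_N|\le(M_N-e^{-q^2/4}H_N)/\alpha$. The portfolio on the right costs $\alpha S_0$, and (1) completes the proof. $\square$

### Sharpness of the Threshold

To beat a single final jump, the adversary moves the stock slightly away from its average. It then either jumps further in the same direction, or returns and tries again.

**Theorem 7.** *There are absolute constants $c,q_0>0$ such that, for all $q\le q_0$, all $N$, and all integers $1\le J\le q^{-3}$,*

$$\frac{C_N(q)}{U_N(q)}\ge1+\big(1-e^{-Jq^2/16}\big)\Big(\frac{q^4}{288}-\frac{2J-1}N-cq^5\Big).$$

*Proof.* Put $p=q/2$ and $\beta=(2J-1)/N$, and note that $q^4/288=p^4/18$. Since $C_N\ge U_N$, we may assume that the last factor in the claim is positive. Then $\beta\le p^4$, and so $N>2J$. Throughout, $p$ is sufficiently small and all implied constants are absolute. Define

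$$x=\frac{p^3}3,\qquad y=\frac x{1-3p^4},$$

$$p_j=\sqrt{p^2-2(J-j)y^2},\qquad a_j=(1-\beta e^{3p})\sqrt{p_j^2-y^2}\qquad(0\le j\le J).$$

As $Jy^2=O(p^3)$, we have $p_j=p(1+O(p))$.

*The model.* The stock is flat until date $N-2J-1$. Cycles $j=J,J-1,\dots,1$ follow, each starting from $z=0$.

- In period $N-2j$, $z$ moves to $\pm x$ with equal probabilities.
- In period $N-2j+1$, with probability $P_j=\tanh x/\tanh(x+a_j)$, $z$ moves from $\pm x$ to $\pm(x+a_j)$, and the stock stays flat thereafter. Otherwise $z$ returns to $0$.

If all cycles end at $0$, then $z_N=\pm p_0$ with equal probabilities. By construction, $\tanh z_n$ is a martingale.

*Admissibility.* For a move of size $x$ we have $b_ne^{2|t_n|}\le3p^4$, so Lemma 1 realizes it with $|\tau_n|\le y$. For a move of size $a_j$ we have $b_ne^{2|t_n|}\le\beta e^{2x+2p}\le\beta e^{3p}$, so it is realized with $\tau_n^2\le p_j^2-y^2$. In the last period $\tau_N=t_N$. Thus cycle $j$ starts with unused budget at least $p_j^2$, and every path has $\sum_n\tau_n^2\le p^2$.

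*The value.* We have $\mathbb E|\tanh z_N|=F_J$, where

$$F_0=\tanh p_0,\qquad F_j=P_j\tanh(x+a_j)+(1-P_j)F_{j-1}.$$

The excess $\delta_j=F_j-\tanh p_j$ satisfies $\delta_0=0$ and $\delta_j=(1-P_j)\delta_{j-1}+P_j\gamma_j$, where

$$\gamma_j=\tanh(x+a_j)-\tanh p_j-\frac{1-P_j}{P_j}\big(\tanh p_j-\tanh p_{j-1}\big).$$

Since $(1-P_j)/P_j=\sinh a_j/(\sinh x\cosh(x+a_j))$,

$$\gamma_j\cosh(x+a_j)\cosh p_j=\sinh(x+a_j-p_j)-\frac{\sinh a_j\,\sinh(p_j-p_{j-1})}{\sinh x\,\cosh p_{j-1}}.$$

By the definition of $a_j$, the first term on the right equals

$$x-\beta p-\frac{x^2}{2p}+O(p^6).$$

For the second term, use $a_j=p_j(1+O(p^4))$ and $p_j-p_{j-1}=(x^2/p_j)(1+O(p^4))$. That term equals

$$x\,\frac{\tanh p_j}{p_j}\big(1+O(p^4)\big)=x-\frac{xp^2}3+O(p^6).$$

The hyperbolic cosines on the left are $1+O(p^2)$. Substituting $x=p^3/3$, we get

$$\gamma_j=\frac{xp^2}3-\frac{x^2}{2p}-\beta p+O(p^6)=p\Big(\frac{p^4}{18}-\beta+O(p^5)\Big).$$

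Choose $c$ so that the last error term is at least $-cq^5$. Also $P_j=(x/p)(1+O(p))\ge p^2/4$. Solving the recursion,

$$\delta_J\ge\Big(1-\prod_{j=1}^J(1-P_j)\Big)\min_j\gamma_j\ge\big(1-e^{-Jp^2/4}\big)\,p\Big(\frac{p^4}{18}-\beta-cq^5\Big).$$

By Lemma 4, $C_N/U_N\ge1+\delta_J/\tanh p\ge1+\delta_J/p$. $\square$

**Corollary 8.** *The constant 288 is optimal in both parts of Theorem 5:*

1. *For every $\epsilon>0$ and all sufficiently small $q$, we have $C_N(q)>U_N(q)$ whenever $Nq^4\ge288+\epsilon$.*
2. *If $q\to0$ and $Nq^6\to\infty$, then $C_N(q)/U_N(q)=1+(1+o(1))\,q^4/288$.*

*Proof.* For the first claim, take $J=1$. For the second, take $J=\lfloor q^{-2}\min(\sqrt{Nq^6},1/q)\rfloor$. Then $Jq^2\to\infty$ and $J/N=o(q^4)$, so Theorem 7 matches Theorem 5. $\square$

### Comparison with (Xue et al. 2023)

**Corollary 9.** *For all $N$ and $q$,*

$$\frac{U^{XDX}(q)}{C_N(q)}\ge\frac{N+1}N\sqrt{2\ln2}.$$

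*For fixed $N$, the ratio tends to this value as $q\to0$.*

*Proof.* We have $U^{XDX}\ge S_0q\sqrt{(\ln2)/2}$, and Proposition 6 gives $C_N\le\frac N{N+1}S_0q/2$. Both estimates are asymptotic equalities as $q\to0$, the second because $C_N\ge U_N$. $\square$

Corollary 7 of Xue et al. (2023) states a much smaller bound for path sets whose gross returns are at least some $\underline R$. It replaces $q^2$ in $U^{XDX}$ by $q_c^2=\sup\sum_n\ln^2(1+\underline p_nr_n)$. Here $r_n$ is the simple return, the supremum runs over the path set, and the explicit weights $\underline p_n$ satisfy $\underline p_N\le1/(N+1)$ when $\underline R<1$.

That statement is false as printed. Take the two paths from the proof of Theorem 5, with $N=252$, $q=0.3$ and $\underline R=e^{-0.3}$. Then $q_c<0.0014$, so the stated bound is below $0.001S_0$. Yet replicating the option on these two paths costs $U_N>0.148S_0$.

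The cause is that the relative log return of their two reference strategies is $\ln(1+p_nr_n)-\ln(1+r_n)$, where $p_n$ is the stock weight of their averaging strategy. The second term is missing from $q_c$. Their main bound $U^{XDX}$ is unaffected.

## Extension to Average Price Asian Options

**Theorem 10.** *Theorem 5 also holds, under the same conditions, for the at-the-money average price call, which pays $(\bar S_N-S_0)^+$.*

*Proof.* Let $X_n=\frac1N\big(\sum_{i=1}^nS_i+(N-n)S_n\big)$. This account is self-financing, it holds $(N-n+1)/N$ shares in period $n$, and the payoff is $\frac N{N+1}(X_N-S_0)^+$.

Define $M$, $Y$ and $z$ from the pair $(S_0,X_n)$ in place of $(S_n,K_n)$. The payoff becomes $\frac N{N+1}(|Y_N|-Y_N)$. Equation (2) holds with $-\tau_n$ in place of $\tau_n$, where $b_n$ is now the fraction of $X$ held in the bond. For $n\ge2$,

$$b_n=\frac{\sum_{i=1}^{n-1}S_i}{\sum_{i=1}^{n-1}S_i+(N-n+1)S_{n-1}}\ge\frac1{N-n+2}\ge\frac1N .$$

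For $n=1$ we have $z_0=0$, so $L=0$. Use $h_n=h(z_{n-1},v_{n-1})$ in all $N$ periods. The induction in Theorem 3 then runs through $n=N$ and gives $G_N\ge|Y_N|$. Subtracting one unit of $Y$ and scaling by $N/(N+1)$ proves the upper bounds.

For the lower bound, let the stock move by a factor $e^{\pm q}$ in the first period and then stay flat. It is a martingale when the up move has probability $1/(1+e^q)$. The expected payoff is $\frac N{N+1}S_0\frac{e^q-1}{e^q+1}=U_N(q)$. $\square$

We do not claim that the threshold on $N$ is sharp for this option.

## Numerical Comparison

Table 1 evaluates the formulas for a one-year average strike call with daily monitoring. The condition of Theorem 5 holds in every row.

| $q$ | $U^{XDX}/S_0$ | $C_{252}/S_0$ | Excess of $U^{XDX}$ | Formula proved exact for |
|---|---|---|---|---|
| 0.15 | 0.0923 | 0.0746 | 24% | $N\le489{,}000$ |
| 0.30 | 0.1932 | 0.1483 | 30% | $N\le26{,}300$ |
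| 0.45 | 0.3033 | 0.2204 | 38% | $N\le4{,}470$ |
| 0.70 | 0.5100 | 0.3350 | 52% | $N\le595$ |

Table 1: The $\eta$-momentum bound and the optimal bound.

## Conclusions

When $q\le1$ and $Nq^4e^q\le288$, a single jump in the last period is a worst case for the seller of an average strike Asian call, and the hyperbolic strategy gives an optimal hedge. For small $q$, this stops being true once $Nq^4$ passes $288+o(1)$. For $q\le1$, the formula nevertheless stays within half a percent of the optimum at every monitoring frequency. The exact price above the threshold remains open. So does the exact price for $q>1$, where we have only the two-sided estimate of Proposition 6.

## References

- Abernethy, J.; Frongillo, R. M.; and Wibisono, A. 2012. Minimax option pricing meets Black-Scholes in the limit. In *Proceedings of STOC*, 1029–1040.
- Cox, A. M. G.; and Källblad, S. 2017. Model-independent bounds for Asian options: a dynamic programming approach. *SIAM Journal on Control and Optimization*, 55(6). arXiv:1507.02651.
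- DeMarzo, P.; Kremer, I.; and Mansour, Y. 2006. Online trading algorithms and robust option pricing. In *Proceedings of STOC*, 477–486.
- DeMarzo, P. M.; Kremer, I.; and Mansour, Y. 2016. Robust option pricing: Hannan and Blackwell meet Black and Scholes. *Journal of Economic Theory*, 163: 410–434.
- Gofer, E.; and Mansour, Y. 2011. Pricing exotic derivatives using regret minimization. In *Proceedings of SAGT*, 266–277.
- Lo, A. W. 1987. Semi-parametric upper bounds for option prices and expected payoffs. *Journal of Financial Economics*, 19(2): 373–387.
- Stebegg, F. 2014. Model-independent pricing of Asian options via optimal martingale transport. arXiv:1412.1429.
- Stolyarov, D.; Vasyunin, V.; Zatitskiy, P.; and Zlotnikov, I. 2021. Sharp moment estimates for martingales with uniformly bounded square functions. arXiv:2102.11568.
- Večeř, J. 2001. A new PDE approach for pricing arithmetic average Asian options. *Journal of Computational Finance*, 4(4): 105–113.
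- Xue, S.; Du, Y.; and Xu, L. 2023. Tighter robust upper bounds for options via no-regret learning. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 37.
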